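# Relative Deviation Bounds for Sampled Constraint Satisfaction Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the optimum of a constraint satisfaction problem is estimated by the sub-problem induced on a random sample of its variables. We prove a relative deviation bound, in which the error shrinks with the optimal cost. For fixed arity and alphabet, $\Theta(1/\epsilon)$ variables are necessary and sufficient to distinguish cost $\epsilon$ from cost $(1+\lambda)\epsilon$, for any constant $\lambda>0$. Tolerant testing of bipartiteness, colorability and satisfiability therefore has the same sample complexity as ordinary testing, for which our bound also removes the remaining logarithmic factors. The dependence on the alphabet size $k$ is $\log^2k$, which is optimal for this estimator. We further show that $\Theta(1/\epsilon^2)$ variables determine the optimum within an additive error $\epsilon$, improving on the bound $O(1/\epsilon^4)$.

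## 1 Introduction

Many optimization problems on dense graphs can be solved approximately by inspecting a small random subgraph. Goldreich, Goldwasser and Ron (1998) showed this for the maximum cut and for colorability, and it extends to all constraint satisfaction problems (CSPs) of fixed arity. The basic quantitative question is how many variables must be sampled.

The known answers fall into two regimes. To distinguish a satisfiable instance from one in which every assignment has cost $\epsilon$, about $1/\epsilon$ variables suffice, up to logarithmic factors. To estimate the optimal cost within $\epsilon$, the best bound we know of is $O(1/\epsilon^4)$, against a lower bound of $\Omega(1/\epsilon^2)$. *Tolerant testing*, which asks to distinguish cost $\epsilon_1$ from cost $\epsilon_2$, includes both problems.

In learning theory, these two regimes are joined by relative deviation bounds. Such bounds do not apply to assignments directly, since assignments shatter every sample. We start instead from the relative deviation *margin* bounds of Cortes, Mohri and Suresh (2020). They show that a multiplicative comparison of the true and empirical probabilities of exceeding a threshold requires only an approximation of each function, within a margin, on a double sample. Summing over thresholds then gives a bound for real-valued losses.

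We apply this idea to the cost of a variable's best response to the other variables. Near a threshold $\rho$, that cost is determined within a margin of order $\rho$ by about $1/\rho$ random constraints. The complexity at a threshold is thus inversely proportional to its weight in the sum.

Section 2 reduces the sampling problem to a deviation bound for best-response costs. Section 3 proves that bound and our main theorem. Section 4 treats additive errors, Section 5 gives lower bounds, and Section 6 draws the consequences for property testing.

### 1.1 Previous work and our contributions

Throughout, $r$ is the arity and $k$ the alphabet size. We compare with the strongest results known to us.

**Tolerant testing.** Ghosh et al. (2022) distinguish distance $\epsilon$ from distance $(2+\Omega(1))\epsilon$ to bipartiteness with $\widetilde O(1/\epsilon^3)$ edge queries. For smaller ratios and for general CSPs, one falls back on the additive estimates below. Seth (2025) gave a tolerant tester for the different property of containing a large independent set, with a polylogarithmic ratio between the two distances. *Our contribution:* for every constant ratio greater than one, $O(r^3\log r\,\log^2k/\epsilon)$ variables suffice for every CSP. For bipartiteness this gives $O(1/\epsilon^2)$ queries.

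**Testing satisfiability.** Alon and Krivelevich (2002) proved the bounds $\widetilde O(1/\epsilon)$ and $\Omega(1/\epsilon)$ for bipartiteness. For fixed $k$ and $r$, Sohler (2012) improved the bound $O(1/\epsilon^2)$ of Alon and Shapira (2003) to $\widetilde O(1/\epsilon)$. Blais and Seth (2023, 2024) obtained $\widetilde O(k/\epsilon)$ for colorability and $\widetilde O(kr^3/\epsilon)$ for satisfiability. *Our contribution:* we remove all factors of $\log(1/\epsilon)$ and replace $k$ by $\log^2k$.

**Additive estimation.** Alon et al. (2003) showed that $O(\epsilon^{-4}\log(1/\epsilon))$ variables suffice. The logarithm was removed by Rudelson and Vershynin (2007) for $r=2$ and by Mathieu and Schudy (2008). Barak et al. (2011) and Aaronson et al. (2014) treat large alphabets, with a larger power of $1/\epsilon$. *Our contribution:* we obtain the optimal order $1/\epsilon^2$. Subsampling theorems for large alphabets are sometimes stated with a single factor $\log k$, and Theorem 10 shows that the square is needed.

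**Techniques.** Besides the margin argument of Cortes et al., we use several known ideas.

- Enlarging a sample-dependent class over a double sample appears in Foster et al. (2019).
- Symmetrization with an offset appears in Liang et al. (2015) and Zhivotovskiy and Hanneke (2018).
- Approximating a mixture by sampling is Maurey's method, used for margins by Schapire et al. (1998).
- Bounding and chaining by mutual information are due to Russo and Zou (2016) and Asadi et al. (2018).
- Our telescoping sum is related to the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012).
- Rudelson and Vershynin used Rademacher averages to bound sampled cut norms up to a constant factor.

The new steps are the minimax reduction of Lemma 1 and the random cover of Lemma 3, which lets all thresholds share one complexity budget.

## 2 Symmetrization

This section reduces the problem to a bound on a Rademacher process.

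Let $V$ be a finite set of variables with a distribution $\mathcal D$. In the usual dense model $\mathcal D$ is uniform, but we do not assume this. Fix $k,r\ge2$ and let $\mathcal Z=V\times[k]$. An *instance* is a function $c\colon\mathcal Z^r\to[0,1]$ that vanishes whenever two of its arguments involve the same variable. The cost of an assignment $h\colon V\to[k]$ is
$$
R(h)=\mathbb E_{u_1,\dots,u_r\sim\mathcal D}\big[c\big((u_1,h(u_1)),\dots,(u_r,h(u_r))\big)\big].
$$
Let $S=(v_1,\dots,v_m)\sim\mathcal D^m$, with empirical distribution $\mathcal D_S$. Define $\widehat R_S(h)$ by the same formula, with $\mathcal D_S$ in place of $\mathcal D$. We compare
$$
R^*=\min_hR(h)\qquad\text{and}\qquad\widehat R_S^*=\min_h\widehat R_S(h).
$$
The second quantity depends only on the instance induced on $S$. Averaging $c$ over permutations of its arguments changes neither quantity, so we assume that $c$ is symmetric. Logarithms are natural unless a base is shown, and $C$ denotes a universal constant that may change between statements.

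Let $\Omega=\mathcal Z^{r-1}$. For a distribution $w$ on $\Omega$, define the cost of label $a$ at $v$ and the *best-response cost* by
$$
\phi_w(v,a)=\mathbb E_{\omega\sim w}\big[c((v,a),\omega)\big],\qquad f_w(v)=\min_{a\in[k]}\phi_w(v,a).
$$
Fix $t\ge1$ and let $T=\sum_{j=0}^{r-1}t^j$. For a distribution $q$ on $V$, set
$$
\nu_q=\frac1T\sum_{j=0}^{r-1}t^j\,q^{\otimes j}\otimes\mathcal D^{\otimes(r-1-j)}.
$$
Let $\mathcal W_S$ be the set of distributions on $\Omega$ whose marginal on $V^{r-1}$ is $\nu_{\mathcal D_S}$.

**Lemma 1.** *For every sample $S$,*
$$
R^*-t^r\widehat R^*_S\le T\,Z_S,\qquad\text{where}\quad Z_S=\max_{w\in\mathcal W_S}\big(\mathbb E_{\mathcal D}[f_w]-t\,\mathbb E_{\mathcal D_S}[f_w]\big).
$$

The proof is in Appendix A. Extending the sample's optimal assignment by best responses would be unstable near ties. The minimax theorem avoids this, and leaves only the *cost* of the best response, which is stable.

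The class $\mathcal W_S$ depends on the sample. To remove this dependence, set $\Lambda=(r-1)\log(2k)$. For a distribution $\pi$ on $\Omega$, a sequence $x\in V^m$, an offset $\alpha\ge0$ and $\sigma\in\{-1,1\}^m$, define
$$
X_{\pi,x,\alpha}(\sigma)=\max_{w\colon\mathrm{KL}(w\|\pi)\le\Lambda}\ \sum_{i=1}^m(\sigma_i-\alpha)f_w(x_i).
$$
We write $\mathbb E_\sigma$ for the expectation over uniform signs.

**Lemma 2.** *Let $\alpha=(t-1)/(t+1)$. For every convex non-decreasing $\Phi\colon\mathbb R\to\mathbb R$,*
$$
\mathbb E_S\big[\Phi(mZ_S)\big]\le\sup_{\pi,x}\ \mathbb E_\sigma\big[\Phi\big((1+t)X_{\pi,x,\alpha}(\sigma)\big)\big].
$$

The proof is also in Appendix A. We use these lemmas with $t>1$ in Section 3 and with $t=1$ in Section 4.

## 3 Relative deviation bounds – Random covers

We decompose best-response costs into margin functions and approximate each one at its own scale. For $j\ge0$, let
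$$
\psi_j(y)=\min\{y,2^{-j}\}-\min\{y,2^{-j-1}\}.
$$
This is a ramp at threshold $2^{-j}$ with margin $2^{-j-1}$, and $\sum_{j\ge0}\psi_j(y)=y$ on $[0,1]$. Set
$$
\kappa=\lceil3+2\log k\rceil,\qquad s_j=\kappa2^j.
$$
For a distribution $w$ on $\Omega$, let $\widehat w_j$ be the empirical distribution of $s_j$ independent draws from $w$.

Using $\widehat w_j$ as a cover would cost up to $s_j\Lambda$ in complexity at scale $j$. After weighting by $2^{-j}$, this is $\kappa\Lambda$ for each threshold. The next lemma gives covers that are almost as accurate and cost $2\kappa\Lambda$ in total. Here $I$ denotes mutual information.

**Lemma 3.** *Let $\sigma$ be a random variable with finitely many values. Let $W=W(\sigma)$ be a distribution on $\Omega$ with $\mathrm{KL}(W\|\pi)\le\Lambda$. There are random distributions $G_0,G_1,\dots$ on $\Omega$, conditionally independent given $\sigma$, such that:*

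*(a) $\sum_{j\ge0}2^{-j}I(\sigma;G_j)\le2\kappa\Lambda$;*

*(b) $G_j$ has the same marginal law as $\widehat W_j$;*

*(c) for every real-valued function $F$ and $q\in\{1,2\}$,*
$$
\|F(G_j)-F(W)\|_{L_q}\le3\,\|F(\widehat W_j)-F(W)\|_{L_q}.
$$

The accuracy of $\widehat w_j$ improves when the best-response cost is small.

**Lemma 4.** *Fix $w$ and $v$, and write $f=f_w(v)$ and $\widehat f_j=f_{\widehat w_j}(v)$. For all integers $j,p\ge0$,*
$$
\mathbb E\big[(\widehat f_j-f)^2\big]\le2^{-j}f,\qquad\mathbb E\big[(\widehat f_j-2^{-j-2})_+^2\big]\le f^2,\tag{1}
$$
$$
\sum_{l\ge0}\mathbb E\big|\psi_l(\widehat f_{l+p})-\psi_l(f)\big|\le9\cdot2^{-p/2}f.\tag{2}
$$

Summing over thresholds gives a bound with no dependence on $m$.

**Lemma 5.** *Fix $\alpha\in(0,1]$. Let $p=\lceil2\log_2(54/\alpha)\rceil$ and $\theta=\alpha/(300(2p+5))$. For all $\pi$ and $x$,*
$$
\mathbb E_\sigma\big[\exp(\theta X_{\pi,x,\alpha})\big]\le\exp(\kappa\Lambda).
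$$

Together with Lemmas 1 and 2, this yields the main result.

**Theorem 6 (Relative deviation bound for sampled CSPs).** *Fix an instance, a distribution $\mathcal D$, $\lambda\in(0,1]$ and $\delta\in(0,1)$. Let $D=r^2\big(r\log^2k+\log\frac2\delta\big)$. With probability at least $1-\delta$, both of the following hold:*
$$
R^*\le(1+\lambda)\widehat R^*_S+\frac{CD\log(2r/\lambda)}{\lambda m},
\qquad
\widehat R^*_S\le(1+\lambda)R^*+\frac{2r\log(2/\delta)}{\lambda m}.
$$

Lemmas 3–5 and Theorem 6 are proved in Appendix B. Optimizing $\lambda$ gives the familiar form of a relative deviation bound.

**Corollary 7.** *Let $\beta_m=D\log(2r+mR^*)/m$. With probability at least $1-\delta$,*
$$
|\widehat R_S^*-R^*|\le C\big(\sqrt{R^*\beta_m}+\beta_m\big).
$$

*Proof.* Take $\lambda=\min\{1,\sqrt{\beta_m/R^*}\}$, with $\lambda=1$ if $R^*=0$. Since $\beta_m\ge1/m$, we have $1/\lambda\le2r+mR^*$, and so $\log(2r/\lambda)\le2\log(2r+mR^*)$. Use the first inequality of Theorem 6 if $\widehat R_S^*\le R^*$, and the second otherwise. In both cases $|\widehat R_S^*-R^*|\le\lambda R^*+C\beta_m/\lambda$, which gives the claim. ∎

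## 4 Additive bounds – Rademacher complexity

When $R^*$ is of constant order, Corollary 7 loses a factor $\sqrt{\log m}$. A contraction argument removes it, at the price of a worse dependence on $k$.

**Theorem 8.** *For every instance, every $\mathcal D$ and every $m\ge1$,*
$$
\mathbb E\,|\widehat R_S^*-R^*|\le5\sqrt{\frac{r^3k\log(2k)}m}.
$$

The proof, in Appendix C, bounds the Rademacher complexity of best-response costs by that of a linear class.

## 5 Lower bounds

The first bound is a standard two-point argument, included for completeness. It holds already for bipartiteness, where $r=k=2$ and $c$ indicates a monochromatic edge.

**Proposition 9.** *Let $0\le\epsilon_1<\epsilon_2\le2/9$. Suppose that a rule observing only the graph induced on $S$ distinguishes $R^*\le\epsilon_1$ from $R^*\ge\epsilon_2$ with probability at least $2/3$. Then*
$$
m\ge\frac{2\epsilon_2}{81(\epsilon_2-\epsilon_1)^2}.
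$$

The second shows that the factor $\log^2k$ in Theorem 6 cannot be reduced.

**Theorem 10.** *Let $k=2^d$ with $d\ge1$, and let $0<\epsilon\le1/8$. There are an instance with $r=2$ and a distribution $\mathcal D$ such that $R^*=\epsilon$ and, for all $m\ge2$,*
$$
R^*-\mathbb E[\widehat R_S^*]\ge\frac16\min\Big\{\epsilon,\ \sqrt{\frac{\epsilon\,d^2}m}\Big\}.
$$

Both proofs are in Appendix D, which also explains how to make $\mathcal D$ uniform.

## 6 Applications

We first state the consequence of Theorem 6 for testing.

**Corollary 11.** *Let $0\le\epsilon_1<\epsilon_2\le1$ and $\gamma=\epsilon_2-\epsilon_1$. Suppose that*
$$
m\ge C\,r^3\log^2k\cdot\frac{\epsilon_2}{\gamma^2}\log\frac{2r\epsilon_2}\gamma.
$$
*Then accepting exactly when $\widehat R_S^*\le\epsilon_1+\gamma/2$ distinguishes $R^*\le\epsilon_1$ from $R^*\ge\epsilon_2$ with probability at least $2/3$. Instances with $R^*=0$ are accepted with probability one.*

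*Proof.* Apply Theorem 6 with $\delta=1/3$ and $\lambda=\gamma/(8\epsilon_2)$. For $C$ large enough, both additive terms are at most $\gamma/8$. If $R^*\le\epsilon_1$, then $\widehat R_S^*\le\epsilon_1+\gamma/4$ and the rule accepts. If the rule accepts, then $R^*\le\epsilon_1+3\gamma/4<\epsilon_2$. Finally, $R^*=0$ implies $\widehat R_S^*=0$ almost surely. ∎

In the examples below, $\mathcal D$ is uniform on $n$ variables.

**Colorability and bipartiteness.** Let $c$ indicate a monochromatic edge. Then $R^*n^2/2$ is the least number of edges whose removal makes the graph $k$-colorable. By Corollary 11, $O(\log^2k/\epsilon)$ vertices suffice to test $k$-colorability, either with one-sided error or tolerantly with any constant ratio greater than one.

For bipartiteness, the sample complexity is therefore $\Theta(1/\epsilon)$. Reading all sampled pairs takes $O(1/\epsilon^2)$ non-adaptive queries. This matches the $\Omega(1/\epsilon^2)$ lower bound of Bogdanov and Trevisan (2004) for non-adaptive testers, which holds even without tolerance.

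**Maximum cut and maximum constraint satisfaction.** Let $c$ be one minus the payoff on tuples of distinct variables. This changes the objective by the probability that $r$ draws are distinct, which does not depend on the assignment and can be computed. By Theorem 8 and Markov's inequality, $O(1/\epsilon^2)$ variables determine the normalized maximum within $\epsilon$ with probability $2/3$, for fixed $k$ and $r$. For the maximum cut this takes $O(1/\epsilon^4)$ edge queries.

**Cut norm.** Let $M$ be an $n\times n$ matrix with zero diagonal and entries in $[-1,1]$. Define
$$
\|M\|_+=n^{-2}\max_{A,B\subseteq[n]}\sum_{v\in A,\,v'\in B}M_{vv'},\qquad\|M\|_\square=\max\{\|M\|_+,\|-M\|_+\}.
$$
Let $M_S=(M_{v_iv_{i'}})_{i,i'\le m}$, with $m\le n$ and norms normalized by $m^{-2}$. Use labels $(a,b)\in\{0,1\}^2$, and for $v\ne v'$ give the pair $(v,(a,b)),(v',(a',b'))$ the cost $(1-M_{vv'}ab')/2$. Then
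$$
2R^*=1-1/n-\|M\|_+,\qquad2\widehat R_S^*=1-\chi-\|M_S\|_+,
$$
where $\chi$ is the fraction of pairs $(i,i')$ with $v_i=v_{i'}$, so that $\mathbb E\chi\le2/m$. Theorem 8, applied to $M$ and $-M$, gives
$$
\mathbb E\,\big|\|M_S\|_\square-\|M\|_\square\big|\le C/\sqrt m.
$$
The corresponding error in the sampling lemma of Borgs et al. (2008) has order $m^{-1/4}$.

## 7 Conclusion

For fixed arity and alphabet, we have determined the sample complexity of testing, of tolerant testing with a constant ratio, and of additive estimation, each up to a constant factor.

Two gaps remain. When both $\epsilon_2$ and $\gamma/\epsilon_2$ tend to zero, Corollary 11 exceeds the lower bound by a factor of order $\log(\epsilon_2/\gamma)$. We also do not know the optimal dependence on the arity.

## References

- S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
- N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.
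- N. Alon, M. Krivelevich. Testing $k$-colorability. *SIAM J. Discrete Math.*, 2002.
- N. Alon, A. Shapira. Testing satisfiability. *J. Algorithms*, 2003.
- A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.
- B. Barak, M. Hardt, T. Holenstein, D. Steurer. Subsampling mathematical relaxations and average-case complexity. *SODA*, 2011.
- E. Blais, C. Seth. Testing graph properties with the container method. *FOCS*, 2023.
- E. Blais, C. Seth. New graph and hypergraph container lemmas with applications in property testing. *STOC*, 2024.
- A. Bogdanov, L. Trevisan. Lower bounds for testing bipartiteness in dense graphs. *CCC*, 2004.
- C. Borgs, J. Chayes, L. Lovász, V. Sós, K. Vesztergombi. Convergent sequences of dense graphs I. *Adv. Math.*, 2008.
- C. Cortes, M. Mohri, A. T. Suresh. Relative deviation margin bounds. arXiv:2006.14950, 2020.
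- D. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri, K. Sridharan. Hypothesis set stability and generalization. *NeurIPS*, 2019.
- A. Ghosh, G. Mishra, R. Raychaudhury, S. Sen. Tolerant bipartiteness testing in dense graphs. *ICALP*, 2022.
- O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *JACM*, 1998.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- C. Mathieu, W. Schudy. Yet another algorithm for dense max cut: go greedy. *SODA*, 2008.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
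- M. Rudelson, R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *JACM*, 2007.
- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. *Ann. Statist.*, 1998.
- C. Seth. A tolerant independent set tester. *STOC*, 2025.
- C. Sohler. Almost optimal canonical property testers for satisfiability. *FOCS*, 2012.
- N. Zhivotovskiy, S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. *Theor. Comput. Sci.*, 2018.

## Appendix A. Symmetrization

We write $\langle\zeta,g\rangle$ for the integral of $g$ against a signed measure $\zeta$.

**Proof of Lemma 1.** Let $h$ minimize $\widehat R_S$, and let $\xi$ be the law of $(v,h(v))$ for $v\sim\mathcal D_S$. Then $\widehat R_S^*=\langle\xi^{\otimes r},c\rangle$.

Let $\mathcal E$ be the set of distributions on $\mathcal Z$ with marginal $\mathcal D$ on $V$. Given $\eta\in\mathcal E$, label the variables independently according to $\eta(\cdot\mid v)$, with arbitrary labels on variables of mass zero. Because $c$ vanishes on repeated variables, the expected cost of this assignment is $\langle\eta^{\otimes r},c\rangle$. Hence $R^*\le\langle\eta^{\otimes r},c\rangle$.

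The distribution
$$
w_\eta=\frac1T\sum_{j=0}^{r-1}t^j\,\xi^{\otimes j}\otimes\eta^{\otimes(r-1-j)}
$$
belongs to $\mathcal W_S$. By the symmetry of $c$, the following sum telescopes:
$$
T\langle\eta-t\xi,\phi_{w_\eta}\rangle
=\sum_{j=0}^{r-1}t^j\big\langle(\eta-t\xi)\otimes\xi^{\otimes j}\otimes\eta^{\otimes(r-1-j)},c\big\rangle
=\langle\eta^{\otimes r},c\rangle-t^r\langle\xi^{\otimes r},c\rangle.
$$
This holds for every $\eta\in\mathcal E$, so
$$
R^*-t^r\widehat R_S^*\le T\min_{\eta\in\mathcal E}\ \max_{w\in\mathcal W_S}\langle\eta-t\xi,\phi_w\rangle.
$$
Both sets are polytopes, and the objective is affine in each of $\eta$ and $w$. By the minimax theorem, we may exchange the minimum and the maximum. For fixed $w$, we have $\min_{\eta\in\mathcal E}\langle\eta,\phi_w\rangle=\mathbb E_{\mathcal D}[f_w]$ and $\langle\xi,\phi_w\rangle\ge\mathbb E_{\mathcal D_S}[f_w]$. This gives the claim. ∎

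**Proof of Lemma 2.** Let $S'=(v_1',\dots,v_m')$ be an independent sample, and let $q=(\mathcal D_S+\mathcal D_{S'})/2$. Let $\pi$ be the distribution on $\Omega$ that draws the variables from $\nu_q$ and their labels uniformly and independently.

Since $\mathcal D_S\le2q$ pointwise, $\nu_{\mathcal D_S}\le2^{r-1}\nu_q$. Thus every $w\in\mathcal W_S$ satisfies $w\le(2k)^{r-1}\pi$, which implies $\mathrm{KL}(w\|\pi)\le\Lambda$. Apply Jensen's inequality in $S'$ and then enlarge the class:
$$
\mathbb E[\Phi(mZ_S)]\le\mathbb E_{S,S'}\Big[\Phi\Big(\max_{\mathrm{KL}(w\|\pi)\le\Lambda}\sum_i\big(f_w(v_i')-tf_w(v_i)\big)\Big)\Big].
$$
Exchange $v_i$ and $v_i'$ whenever $\sigma_i=-1$. This changes neither $\pi$ nor the law of $(S,S')$. Since $\frac{1+t}2(1-\alpha)=1$ and $\frac{1+t}2(1+\alpha)=t$, the sum becomes
$$
\frac{1+t}2\sum_i\big[(\sigma_i-\alpha)f_w(v_i')+(-\sigma_i-\alpha)f_w(v_i)\big].
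$$
Its maximum over $w$ is at most the average of $(1+t)X_{\pi,S',\alpha}(\sigma)$ and $(1+t)X_{\pi,S,\alpha}(-\sigma)$. Use the monotonicity and convexity of $\Phi$, and average over uniform $\sigma$ with $S$ and $S'$ fixed. ∎

## Appendix B. Relative deviation bounds – Random covers

**Proof of Lemma 3.** Let $P_s=\mathbb E[W^{\otimes s}]$ and $K(s)=\mathrm{KL}(P_s\|\pi^{\otimes s})$. Convexity of relative entropy gives $0\le K(s)\le s\Lambda$.

Fix $j$ and put $s=s_j$. Construct a Markov chain
$$
\sigma\longrightarrow O\longrightarrow W'\longrightarrow O'
$$
as follows. Draw $O\sim W^{\otimes s}$. Draw $W'$ afresh from the conditional law of $W$ given $O$. Then draw $O'\sim(W')^{\otimes s}$. Write $\overline O$ and $\overline{O'}$ for the empirical distributions of $O$ and $O'$, and set $G_j=\overline{O'}$. For different $j$, run these chains independently given $\sigma$.

The three pairs $(W,O)$, $(W',O)$ and $(W',O')$ have the same law. This proves (b). It also shows that each bracket in
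$$
F(G_j)-F(W)=\big[F(\overline{O'})-F(W')\big]+\big[F(W')-F(\overline O)\big]+\big[F(\overline O)-F(W)\big]
$$
has norm $\|F(\widehat W_j)-F(W)\|_{L_q}$. This proves (c).

Given $W'$, the blocks $O$ and $O'$ are independent, each with law $(W')^{\otimes s}$. Their joint law is therefore $P_{2s}$. By the data processing inequality,
$$
I(\sigma;G_j)\le I(O;O')=\mathrm{KL}(P_{2s}\|P_s\otimes P_s)=K(2s)-2K(s).
$$
Dividing by $2s=s_{j+1}$ and summing gives, for every $N$,
$$
\sum_{j=0}^N\frac{I(\sigma;G_j)}{2\kappa\,2^j}\le\sum_{j=0}^N\Big(\frac{K(s_{j+1})}{s_{j+1}}-\frac{K(s_j)}{s_j}\Big)\le\Lambda.
$$
This proves (a). ∎

**Proof of Lemma 4.** If $f=0$, then $\widehat f_j=0$ almost surely and all claims hold. Assume $f>0$ and write $s=s_j$.

For each label $a$, the quantity $\phi_{\widehat w_j}(v,a)$ is an average of $s$ i.i.d. variables in $[0,1]$ with mean at least $f$. Scale them down to have mean $f$. The multiplicative Chernoff bound and a union bound over $a$ give $\mathbb P[\widehat f_j\le f-u]\le k\,e^{-su^2/(2f)}$ for $u\ge0$. Hence
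$$
\mathbb E[(f-\widehat f_j)_+^2]\le\int_0^\infty\min\{1,ke^{-sy/(2f)}\}\,dy=\frac{2f(1+\log k)}s.
$$
Using a label that attains $f$, we have $\widehat f_j\le N/s$, where $N=Y_1+\dots+Y_s$ and the $Y_i\in[0,1]$ are independent with mean $f$. Thus $\mathbb E[(\widehat f_j-f)_+^2]\le\mathrm{Var}(N/s)\le f/s$. The two estimates add up to at most $\kappa f/s=2^{-j}f$, which is the first part of (1).

Next, $(N-1)_+^2\le\sum_{i\ne i'}Y_iY_{i'}$. This is clear if $N\le1$, and otherwise $(N-1)^2\le N^2-N\le N^2-\sum_iY_i^2$. Taking expectations gives $\mathbb E[(\widehat f_j-1/s)_+^2]\le f^2$. Since $\kappa\ge4$, we have $1/s\le2^{-j-2}$, and the second part of (1) follows.

For (2), denote the $l$-th summand by $E_l$ and distinguish two cases.

- Suppose $2^lf>1/4$. Since $\psi_l$ is 1-Lipschitz, (1) gives $E_l\le\sqrt{2^{-l-p}f}=2^{-p/2}f\,(2^lf)^{-1/2}$.
- Suppose $2^lf\le1/4$. Then $\psi_l(f)=0$, and $\psi_l(y)\le(y-2^{-l-1})_+\le2^l(y-2^{-l-2})_+^2$ for all $y\ge0$. Both parts of (1) apply, so
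$$
E_l\le2^l\min\{2^{-l-p}f,\ f^2\}\le2^{-p/2}f\,(2^lf)^{1/2}.
$$

Summing the two geometric series gives $\sum_lE_l\le2^{-p/2}f\cdot\frac{2+1/2}{1-2^{-1/2}}\le9\cdot2^{-p/2}f$. ∎

**Proof of Lemma 5.** Write $X=X_{\pi,x,\alpha}$. Let $Q$ be the law on $\{-1,1\}^m$ with probabilities proportional to $e^{\theta X}$, and let $H$ be its relative entropy with respect to the uniform law. Then
$$
\log\mathbb E_\sigma[e^{\theta X}]=\theta\,\mathbb E_Q[X]-H.\tag{3}
$$
From now on $\sigma\sim Q$. Let $W(\sigma)$ attain the maximum defining $X(\sigma)$, and take $G_0,G_1,\dots$ from Lemma 3. Define random vectors in $[0,1]^m$ by $f_i=f_W(x_i)$ and $g_i^j=f_{G_j}(x_i)$. Let $\mu=\mathbb E\sum_if_i$, so that $\mathbb E X=\mathbb E[\sigma\cdot f]-\alpha\mu$. Scalar functions act on vectors coordinatewise.

*Step 1: decomposition over thresholds.* Set $\Delta_0=\psi_0(g^0)$. For $j\ge1$, set
$$
\Psi_j=\sum_{l=\max\{0,j-p\}}^{j-1}\psi_l,\qquad\Delta_j=\psi_j(g^j)+\Psi_j(g^j)-\Psi_j(g^{j-1}).
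$$
In $\sum_j\Delta_j$, the terms involving a given $\psi_l$ telescope to $\psi_l(g^{l+p})$. All series converge absolutely and uniformly, since $0\le\psi_l\le2^{-l-1}$. Therefore
$$
f-\sum_{j\ge0}\Delta_j=\sum_{l\ge0}\big[\psi_l(f)-\psi_l(g^{l+p})\big].
$$
Apply Lemma 3(c) with $q=1$ to each coordinate of each term, and then apply (2) conditionally on $W$. The right-hand side has expected $\ell_1$-norm at most $27\cdot2^{-p/2}\mu\le\alpha\mu/2$. Hence
$$
\mathbb EX\le\sum_{j\ge0}\mathbb E[\sigma\cdot\Delta_j]-\frac{\alpha\mu}2.\tag{4}
$$

*Step 2: second moments.* Define $e_j(y)=\min\{y^2,\ 2^{-j}y,\ 4^{p-j}\}$. We have $\psi_j(y)\le\min\{(y-2^{-j-2})_+,2^{-j}\}$. Lemma 3(b) and (1) therefore give
$$
\mathbb E[\psi_j(g_i^j)^2]\le\mathbb E\min\{f_i^2,4^{-j}\}\le\mathbb E\,e_j(f_i).
$$
For $j\ge1$, the function $\Psi_j$ is 1-Lipschitz, vanishes on $[0,2^{-j}]$, and takes values in $[0,2^{p-j}]$. For $j'\in\{j-1,j\}$, this implies
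$$
\mathbb E\Big[\big(\Psi_j(f_{\widehat W_{j'}}(x_i))-\Psi_j(f_i)\big)^2\ \Big|\ W\Big]\le\min\{2f_i^2,\ 2^{1-j}f_i,\ 4^{p-j}\}\le2e_j(f_i).
$$
The first entry of the minimum uses $(a-b)^2\le a^2+b^2$ for $a,b\ge0$ and the second part of (1). The second entry uses the first part of (1), and the third uses the range of $\Psi_j$.

By Lemma 3(c) with $q=2$ and the triangle inequality, the $i$-th coordinate of $\Delta_j$ has $L_2$-norm at most $(1+6\sqrt2)\sqrt{\mathbb Ee_j(f_i)}\le10\sqrt{\mathbb Ee_j(f_i)}$.

For $y>0$,
$$
\sum_{j\ge0}2^je_j(y)=y\sum_{j\ge0}\min\Big\{2^jy,\ 1,\ \frac{4^p}{2^jy}\Big\}\le(2p+5)\,y.
$$
Indeed, at most $2p+1$ indices satisfy $1\le2^jy\le4^p$, and each of the two remaining geometric series sums to at most 2. It follows that
$$
\sum_{j\ge0}2^j\,\mathbb E\|\Delta_j\|_2^2\le100(2p+5)\,\mu.\tag{5}
$$

*Step 3: information.* If a law on $\{-1,1\}^m$ has relative entropy $H'$ with respect to the uniform law, then under that law
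$$
\mathbb E[\sigma\cdot z]\le\|z\|_2\sqrt{2H'}\qquad\text{for every fixed }z\in\mathbb R^m.\tag{6}
$$
This follows by optimizing over $u>0$ in the variational inequality
$$
u\,\mathbb E[\sigma\cdot z]\le H'+\log\mathbb E_\sigma[e^{u\sigma\cdot z}]\le H'+u^2\|z\|_2^2/2.
$$

Write $I_j=I(\sigma;G_j)$. Let $G_{-1}$ be constant, so that $I_{-1}=0$. The vector $\Delta_j$ is a function of $(G_{j-1},G_j)$. The conditional law of $\sigma$ given this pair has expected relative entropy, with respect to the uniform law, equal to
$$
H+I(\sigma;G_{j-1},G_j)\le H+I_{j-1}+I_j.
$$
The inequality holds because $G_{j-1}$ and $G_j$ are independent given $\sigma$. Apply (6) conditionally on the pair, and then the Cauchy–Schwarz inequality:
$$
\mathbb E[\sigma\cdot\Delta_j]\le\sqrt{2(H+I_{j-1}+I_j)\,\mathbb E\|\Delta_j\|_2^2}.
$$

*Step 4: summation.* Lemma 3(a) gives $\sum_j2^{-j}(H+I_{j-1}+I_j)\le2H+3\kappa\Lambda$. By the Cauchy–Schwarz inequality over $j$ and (5),
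$$
\sum_{j\ge0}\mathbb E[\sigma\cdot\Delta_j]\le\sqrt{B\mu},\qquad\text{where}\quad B=600(2p+5)(H+\kappa\Lambda).
$$
Substituting in (4) gives
$$
\mathbb EX\le\sqrt{B\mu}-\frac{\alpha\mu}2\le\frac B{2\alpha}=\frac{H+\kappa\Lambda}\theta.
$$
The lemma now follows from (3). ∎

**Proof of Theorem 6.** Take $t=1+\lambda/(2r)$. Then
$$
t^r\le e^{\lambda/2}\le1+\lambda,\qquad T\le2r,\qquad1+t\le3,\qquad\alpha=\frac\lambda{4r+\lambda}\ge\frac\lambda{5r}.
$$
The parameter $\theta$ of Lemma 5 thus satisfies $1/\theta\le C(r/\lambda)\log(2r/\lambda)$. Also $\kappa\Lambda\le Cr\log^2k$.

Apply Lemma 2 with $\Phi(y)=\exp(\theta y/(1+t))$, followed by Lemma 5 and Markov's inequality. With probability at least $1-\delta/2$,
$$
Z_S\le\frac{3\,(\kappa\Lambda+\log(2/\delta))}{\theta m}.
$$
Lemma 1 then gives the first inequality.

For the second inequality, we may assume $m\ge r$, since otherwise $\widehat R_S^*=0$. Let $h^*$ minimize $R$, and let $U$ be its average cost over $r$-tuples of distinct sample indices. Tuples with a repeated index have cost zero, so $\widehat R_S^*\le U$.

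Following Hoeffding (1963), write $U$ as an average, over permutations of the sample, of the mean cost of $b=\lfloor m/r\rfloor$ disjoint blocks. For each permutation, the block costs are independent, lie in $[0,1]$ and have mean $R^*$. By convexity,
$$
\mathbb E[e^{\lambda bU}]\le\exp\big(bR^*(e^\lambda-1)\big)\le\exp\big(\lambda(1+\lambda)bR^*\big).
$$
Hence $U\le(1+\lambda)R^*+\log(2/\delta)/(\lambda b)$ with probability at least $1-\delta/2$. Since $b\ge m/(2r)$, a union bound completes the proof. ∎

## Appendix C. Additive bounds – Rademacher complexity

We use the following inequality of Maurer (2016). If $\mathcal A\subset(\mathbb R^k)^m$ is bounded and $F\colon\mathbb R^k\to\mathbb R$ is 1-Lipschitz for the Euclidean norm, then, for independent uniform signs,
$$
\mathbb E\sup_{z\in\mathcal A}\sum_i\sigma_iF(z_i)\le\sqrt2\,\mathbb E\sup_{z\in\mathcal A}\sum_{i,a}\sigma_{ia}z_{ia}.
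$$

**Proof of Theorem 8.** The bound is trivial for $m<r$, so assume $m\ge r$. Lemmas 1 and 2, with $t=1$ and $\Phi(y)=y$, give
$$
\mathbb E[R^*-\widehat R_S^*]\le\frac{2r}m\sup_{\pi,x}\mathbb E_\sigma[X_{\pi,x,0}].
$$
Let $J(\omega)=\sum_{i,a}\sigma_{ia}\,c((x_i,a),\omega)$. Maurer's inequality, applied to the minimum of $k$ coordinates, yields
$$
\mathbb E_\sigma[X_{\pi,x,0}]\le\sqrt2\,\mathbb E\max_{\mathrm{KL}(w\|\pi)\le\Lambda}\langle w,J\rangle.
$$
For $u>0$, the variational inequality gives $u\langle w,J\rangle\le\Lambda+\log\langle\pi,e^{uJ}\rangle$. By Jensen's inequality, the last term has expectation at most $u^2mk/2$. Optimizing over $u$ gives $\mathbb E_\sigma[X_{\pi,x,0}]\le2\sqrt{\Lambda mk}$. Therefore
$$
\mathbb E[R^*-\widehat R_S^*]\le4r\sqrt{\Lambda k/m}.
$$
With $U$ and $b$ as in the proof of Theorem 6, convexity gives $\mathrm{Var}(U)\le1/(4b)$. Hence
$$
2\,\mathbb E(\widehat R_S^*-R^*)_+\le2\,\mathbb E(U-R^*)_+=\mathbb E|U-R^*|\le\sqrt{r/(2m)}.
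$$
The left-hand sides of the last two displays add up to $\mathbb E|\widehat R_S^*-R^*|$. The right-hand sides add up to at most $5\sqrt{r^3k\log(2k)/m}$. ∎

## Appendix D. Lower bounds

The constructions use non-uniform distributions for convenience. When the masses are rational, one obtains a uniform distribution by replacing each variable with a proportional number of copies, with no constraints between copies of the same variable. The rounding argument in the proof of Lemma 1 shows that this preserves $R^*$ and the law of $\widehat R_S^*$. With many randomly named copies, the names reveal a vanishing amount of extra information.

**Proof of Proposition 9.** Give the vertices of a triangle the masses $u,\frac{1-u}2,\frac{1-u}2$, with $0\le u\le1/3$. Every 2-coloring has a monochromatic edge, and the cheapest choice gives $R^*=u(1-u)$.

Choose $u_1,u_2\in[0,1/3]$ with $u_i(1-u_i)=\epsilon_i$. Then $u_2-u_1\le3(\epsilon_2-\epsilon_1)$. The relative entropy between the two laws of $S$ is at most
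$$
\frac{m(u_2-u_1)^2}{u_2(1-u_2)}\le\frac{9m(\epsilon_2-\epsilon_1)^2}{\epsilon_2}.
$$
A successful rule requires total variation distance at least $1/3$. By Pinsker's inequality, the relative entropy is then at least $2/9$, which gives the claim. ∎

In this example the normalized maximum cut is $(1-u^2)/2$. Taking $u_1$ and $u_2$ near $1/4$ therefore gives the lower bound $\Omega(1/\epsilon^2)$ for estimating it.

**Proof of Theorem 10.** Identify the alphabet with $\mathbb F_2^d$. There are three kinds of variables:

- *claims* $(i,j,b)\in[d]^2\times\mathbb F_2$, equally likely, with total mass $4\epsilon$;
- *checks* $y\in\mathbb F_2^d$, equally likely, with total mass $1/2$;
- one unconstrained variable carrying the remaining mass.

A claim $(i,j,b)$ with label $z$ and a check $y$ with label $a$ incur cost 0 if $z_j=b$ and $z\cdot y=a_i$. Otherwise they incur cost 1. This applies in either order, and all other pairs have cost 0.

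*The value of the instance.* Fix an assignment, and consider the claims $(i,j,0)$ and $(i,j,1)$. If either label has the wrong $j$-th bit, their average cost against a random check is at least $1/2$. Otherwise the two labels differ, so their inner products with $y$ differ for half of the checks. The average cost is then at least $1/4$. Thus $R^*\ge2\cdot4\epsilon\cdot\frac12\cdot\frac14=\epsilon$.

For a matrix $A\in\mathbb F_2^{d\times d}$, define an assignment $h_A$ as follows. Label the check $y$ by $Ay$. Label the claim $(i,j,b)$ by the $i$-th row of $A$, with its $j$-th bit set to $b$. A claim with $b=A_{ij}$ passes every check, and any other claim fails exactly the checks with $y_j=1$. Hence $R(h_A)=\epsilon=R^*$.

*The value of the sample.* Choose each $A_{ij}$ by majority vote among the sampled claims $(i,j,\cdot)$, breaking ties by 0. Condition on a given sample position being a check, which has probability $1/2$. That check is uniform and independent of the other $m-1$ positions, which determine $A$. It conflicts with each outvoted claim with probability $1/2$. If $N$ is the number of outvoted claims among $m-1$ independent draws, then
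$$
\mathbb E[\widehat R_S^*]\le\frac2{m^2}\cdot m\cdot\frac12\cdot\frac12\,\mathbb EN=\frac{\mathbb EN}{2m}.
$$
Let $Y$ be the difference between the counts of $(1,1,0)$ and $(1,1,1)$ in these draws. Then $\mathbb EN=\frac12\big(4\epsilon(m-1)-d^2\,\mathbb E|Y|\big)$, so
$$
R^*-\mathbb E[\widehat R_S^*]\ge\frac{d^2}{4m}\,\mathbb E|Y|.
$$
The variable $Y$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$. Its variance is $\tau=4\epsilon(m-1)/d^2\ge2\epsilon m/d^2$, and $\mathbb EY^4\le\tau+3\tau^2$. Hölder's inequality gives
$$
\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac\tau{\sqrt{1+3\tau}}\ge\frac12\min\{\tau,\sqrt\tau\}.
$$
The gap is therefore at least $\min\big\{\epsilon/4,\ \frac{\sqrt2}8d\sqrt{\epsilon/m}\big\}$, which implies the claim. ∎
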